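# Matching Unlabeled Radio Clusters to Indoor Regions with Optimal-Size Dynamic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A region-based radio map can be built without location labels from a walk that enters each of $K$ regions once. The last step assigns the signal clusters to regions along a Hamiltonian path of the floor plan. This paper determines what that step costs when it is solved exactly. For a building with a fixed number of floors and $s$ staircases, we give a dynamic program of size $2^{O(\Phi)}$, where
$$\Phi=\sqrt{K\log K}+\min\{s,\sqrt K\}\log K .$$
On a single floor, this improves the bound $2^{O(\sqrt K\log K)}$ obtained from planar separators. We also prove, with no complexity assumption, that every $(\min,+)$ dynamic program and every linear program needs size $2^{\Omega(\Phi)}$ in the worst case. This holds even if the solver only has to handle Euclidean distances between cluster centroids and region centers. Hence the optimal exponent has order $\sqrt{K\log K}$ on one floor and $\sqrt K\log K$ on two, and the transition takes place between $\sqrt{K/\log K}$ and $\sqrt K$ staircases.

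**Index Terms—** Radio map, region matching, dynamic programming, planar separator, extension complexity.

## I. Introduction

The expensive part of building a radio map is labeling the measurements with positions. Xing and Chen [1] avoid labels by letting a device pass once through each of $K$ regions. The recorded signal strengths are cut into $K$ consecutive clusters, and a rough centroid is computed for each. The clusters are then assigned to regions so that consecutive clusters occupy adjacent regions and the total distance from centroids to region centers is smallest. This step is called *region matching*.

It is stated in [1, Sec. III-B] that the Viterbi algorithm solves region matching in polynomial time. The operation count there is for a trellis whose state is the current region, and such a trellis cannot prevent a region from being used twice. Once repetition is forbidden, even feasibility is NP-complete on planar graphs [2]. This does no harm for ten regions, where all routes can be listed, but it leaves open what exact matching costs in a large building. A later system [3] omits the adjacency constraint from its matching step.

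Related work falls into three groups. The first concerns routing with position-dependent costs. Region matching is a case of the time-dependent traveling salesman problem [4], which the Held–Karp recursion [5] solves in $2^K K^{O(1)}$ operations. Meeks and Scott [6] studied Hamiltonian paths with a list of permitted positions for each vertex, and proved W[1]-hardness in the pathwidth.

The second group exploits planar separators [7]. When costs do not depend on the position along the route, planar instances take $2^{O(\sqrt K)}$ time [8], [9]. When they do, the standard recursion records the visiting time of each of the $O(\sqrt K)$ separator vertices, which gives $2^{O(\sqrt K\log K)}$. The same bound arises for folding a sequence in the square lattice [10]. To our knowledge, nothing better was known for planar region matching.

The third group concerns lower bounds. These were usually derived from the Exponential Time Hypothesis, but refutations of that hypothesis were announced in 2026 (see [11]). Unconditional bounds are available for $(\min,+)$ dynamic programs [12] and for linear programs [13], [14]. Korhonen [15] obtained bounds exponential in the treewidth for independent sets in planar graphs. Kluk and Nederlof [16] treated the ordinary traveling salesman problem on graphs of bounded pathwidth.

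This paper asks how the cost of exact region matching depends on the architecture of the building. Two difficulties arise.

- **How can a solver avoid paying $\log K$ bits for every region on a separator?** A visiting time takes that many bits, and the cost depends on it.
- **How can smaller solvers be ruled out for the distance cost?** A table of $K^2$ distances is determined by only $2K$ centroid coordinates, so its entries cannot be chosen freely.

Our contributions are as follows.

- We separate the unknown route after contracting it into pieces of logarithmic description length. This gives an exact algorithm with $2^{O(\sqrt{K\log K})}$ operations on one floor (Theorem 1).
- We prove that this size is optimal among dynamic and linear programs, even for distance costs (Theorem 2).
- We obtain matching bounds for every number of staircases. In particular, the logarithmic saving is impossible in general on two floors.

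Several ingredients are borrowed. Guessing a separator of the solution follows Marx and Pilipczuk [17], and position constraints were used to encode choices in [6]. The lower bound rests on a theorem of Göös, Jain and Watson [14], which we apply to a Clos–Beneš switching network [18], [19].

Section II defines the model. Section III develops the algorithm, and Section IV proves its optimality. Section V concludes, and the appendices contain the longer proofs.

## II. System Model

### A. Floors, Doors and Staircases

A *layout* $H$ is a planar graph drawn with straight, non-crossing edges. Its vertices are called *sites*. A *building* with $f$ floors has a set $V$ of $K\ge2$ regions, each of which is a pair (site, floor). The reference center $\mathbf o_v\in\mathbb R^2$ of region $v$ is the position of its site.

The region graph $G=(V,E)$ is connected, and its edges are of two kinds:

- A *door* joins two regions on the same floor whose sites are adjacent in $H$.
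- A *staircase* joins two regions on consecutive floors at the same site.

For $f=1$, the graph $G$ is an arbitrary connected planar graph. Throughout, $f$ is a constant, there are at most $s$ staircases, and logarithms have base two. Define
$$\Phi(K,s)=\sqrt{K\log K}+\min\{s,\sqrt K\}\log K .$$

### B. The Matching Problem

A *route* is a bijection $\pi:\{1,\dots,K\}\to V$ such that $\pi(k)$ and $\pi(k+1)$ are adjacent for all $k<K$. We say that it visits $\pi(k)$ at *step* $k$. Given a real *table* $c(k,v)$, the problem is to find a route attaining
$$J(c)=\min_\pi\sum_{k=1}^K c(k,\pi(k)).\tag{1}$$
A *distance table* has the form $c(k,v)=\|\hat{\mathbf o}_k-\mathbf o_v\|_2$, where the centroids $\hat{\mathbf o}_k$ lie in the convex hull of the sites. This is the cost suggested in [1]. All results below also hold for squared distances.

### C. Solver Models

A solver is designed for one building, with unlimited preprocessing, and then receives the table.

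A *dynamic program* starts from the entries of $c$ and real constants. Each operation takes the sum or the minimum of two earlier values, and the last value is the output. Its size is the number of operations. This standard model [12] includes the Viterbi and Held–Karp recursions.

A *linear program* of size $R$ outputs
$$\min\{\boldsymbol\lambda^{\mathrm T}(\mathbf Qc+\boldsymbol\gamma):\ \mathbf D\boldsymbol\lambda=\mathbf d,\ \boldsymbol\lambda\in\mathbb R^R_{\ge0}\},\tag{2}$$
where $\mathbf Q,\boldsymbol\gamma,\mathbf D,\mathbf d$ depend only on the building. A solver is *exact* on a table $c$ if it outputs $J(c)$.

## III. Region Matching via Merging of Legs

### A. Legs

The algorithm rests on one observation. A stretch of the route with about $\log K$ regions can be specified, together with its timing, in $O(\log K)$ bits. That is the same order as for a single region.

To allow regions with many doors, let $L=\lceil\log K\rceil$ and give region $v$ the weight $\omega(v)=1+\log\deg v$. A *leg* is a directed path in $G$ of total weight at most $3L$.

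**Proposition 1 (Few Legs).** *There are at most $8K^4$ legs. Every route can be cut into at most $8K/L+1$ legs.*

*Proof.* See Appendix A.

### B. States and the Algorithm

A *partial route* is an injection $\rho:T\to V$, defined on a nonempty set $T$ of steps, that maps consecutive steps to adjacent regions. Let $\partial T$ be the set of endpoints of the maximal intervals of $T$. The *state* of $\rho$ is the triple $(T,\rho(T),\rho|_{\partial T})$.

Two states are *compatible* if their step sets are disjoint, their region sets are disjoint, and any two consecutive steps, one from each state, are mapped to adjacent regions. Such steps are always endpoints, so compatibility can be read from the states. Partial routes with compatible states unite into a partial route, whose state is determined by the two given states.

Set
$$b=\Big\lceil\min\big\{2s+16\sqrt{8K/L+1},\ 16f\sqrt K\big\}\Big\rceil .\tag{3}$$
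A set $U\subseteq V$ is *admissible* if it arises as follows. Choose at most $b$ disjoint legs whose removal leaves at most $b+1$ components of $G$. Then let $U$ be the union of some of these legs and some of these components.

A triple $(T,U,\beta)$ with $\beta:\partial T\to U$ is an *admissible state* if $U$ is admissible, $|T|=|U|$, and $T$ has at most $2b+1$ maximal intervals.

> **Algorithm 1: Leg merging**
>
> 1. List the admissible states.
> 2. Place each leg on each interval of steps of the same length. If the resulting state is admissible, record the cost of this partial route as a candidate for that state.
> 3. Process the admissible states in order of increasing $|T|$. For every compatible pair of retained states that unite into the current state, record the sum of their values as a candidate. Assign the state its smallest candidate, or discard it if there is none.
> 4. Output the smallest value of a state with $T=\{1,\dots,K\}$, and trace back the route. If there is no such state, report that no route exists.

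### C. Correctness and Complexity

**Proposition 2 (Merging Order).** *Every route can be cut into legs, and reassembled by pairwise unions, so that each leg and each intermediate partial route has an admissible state.*

*Proof.* See Appendix B.

The proof contracts the legs of the route. On one floor the result is a planar graph with $O(K/\log K)$ vertices, so its separators consist of only $O(\sqrt{K/\log K})$ legs.

**Theorem 1 (Exact Matching).** *Algorithm 1 solves (1) for every table. It is a dynamic program of size $2^{O(\Phi(K,s))}$, and it can be constructed and evaluated in $2^{O(\Phi(K,s))}$ operations.*

*Proof.* By induction, every candidate is the cost of a partial route with the stated state. So the output is at least $J(c)$. Apply Proposition 2 to an optimal route. By induction along its merging order, the value of each intermediate state is at most the cost of the corresponding part of that route. So the output equals $J(c)$.

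There are at most $(8K^4+1)^b2^{2b+1}$ admissible sets, and $K^{O(b)}$ choices of $T$ and $\beta$. All of these, and all pairs of states, can be listed in $K^{O(b)}$ operations. Which states are retained does not depend on $c$. Finally, (3) gives $b\log K=O(\Phi(K,s))$. ∎

*Remark 1 (Extensions).* A step-dependent cost for crossing an edge can be charged inside a leg, or at the union that brings the two steps together. Thus the time-dependent traveling salesman path problem on planar graphs takes $2^{O(\sqrt{K\log K})}$ operations. The same holds for graphs excluding a fixed minor, using their linear edge count and the separators of [20].

## IV. Optimality via Counting along a Corridor

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities needed to describe a polyhedron that has $P$ as an affine image. Equations are not counted. Passing to a face or to an affine image cannot increase this number.

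We first bound the size of a solver by the extension complexity of a polytope. We then construct buildings in which this polytope simulates a communication network.

### A. From Distances to Bearings

Fix a point $\mathbf o_*$ in the interior of the convex hull of the sites, distinct from every site. The *bearing* of region $v$ is $\boldsymbol\psi_v=(\mathbf o_v-\mathbf o_*)/\|\mathbf o_v-\mathbf o_*\|_2$. Define
$$\mathcal B=\operatorname{conv}\{(\boldsymbol\psi_{\pi(1)},\dots,\boldsymbol\psi_{\pi(K)}):\pi\text{ is a route}\}\subset\mathbb R^{2K}.$$

**Proposition 3 (Linearization).** *A linear program that is exact on all distance tables has size at least $\operatorname{xc}(\mathcal B)$. A dynamic program with this property has size at least $\operatorname{xc}(\mathcal B)/2$.*

*Proof.* See Appendix C.

### B. Counter Systems

A *counter system* has $2M$ *slots*, ordered along a curve called the *spine* and paired by $M$ *chords*. A configuration is a vector $z\in\{0,1\}^{2M}$ with $z_i+z_j=1$ for every chord $\{i,j\}$. Its *counter* after slot $i$ is $S_i=z_1+\dots+z_i$.

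Each slot has a nonempty *allowed set* $A_i\subset\mathbb Z$ with $\max A_i-\min A_i\le w$, where $w\ge1$. A configuration is *feasible* if $S_i\in A_i$ for all $i$, and we assume that a feasible one exists. The *counter polytope* $\mathcal C$ is the convex hull of the vectors $(\mathbb I\{S_i=a\})_{i,\,a\in A_i}$ over feasible configurations.

A *drawing* places the spine and the chords in the plane, subject to these rules:

- The chords are pairwise disjoint simple curves.
- There are $X$ crossings in total. Each is a transversal crossing of two curve segments, away from the slots.
- The spine has $r$ disjoint marked arcs, called *bridges*, which contain no slot and meet no chord.
- Every self-crossing of the spine is between a bridge and an unmarked part.

**Proposition 4 (Corridor Realization).** *A drawing yields a building and a point $\mathbf o_*$ with $\operatorname{xc}(\mathcal B)\ge\operatorname{xc}(\mathcal C)$. The building has $O(Mw+X+r)$ regions, or any larger number. It has maximum degree four, $2r$ staircases, and two floors (one if $r=0$).*

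*Proof.* See Appendix D.

In this building the spine is a corridor, and each chord is a chain of small side rooms. The counter is the delay that the walker has accumulated by visiting them.

### C. Storing Bits in the Delay

A *register network* $\Lambda$ is a loopless multigraph whose edges each carry a bit. The *view* of a node is the tuple of bits on its incident edges. Each node has a set of permitted views, and some assignment gives every node a permitted view. The *view polytope* is the convex hull, over all such assignments, of the vectors $(\mathbb I\{\text{the view of }v\text{ is }a\})_{v,a}$.

Let $\Lambda$ have $|\Lambda|$ nodes and maximum degree $d$, and put $q=2^{d+1}$. Give each node $v$ a *section* of the spine consisting of, in order:

1. an *entrance* of $q$ slots;
2. a *port* of two consecutive slots for each incident edge;
3. an *exit* of $q$ slots.

Nested chords pair the entrance with the exit. For each edge, two chords pair the slots of one of its ports with those of the other. The order of the sections, the order of the ports within a section, and the choice between the two pairings of an edge are arbitrary.

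**Proposition 5 (Registers).** *There are allowed sets, with $Mw=O(|\Lambda|4^d)$, for which the view polytope is a linear image of $\mathcal C$.*

*Proof.* See Appendix E.

Thus one corridor can carry $\Theta(\log K)$ bits at a small polynomial overhead, whereas a chord carries one bit.

### D. A Hard Network and Its Two Drawings

**Proposition 6 (Hard Network).** *For every large integer $m$, there is a register network whose view polytope has extension complexity $2^{\Omega(m^2\log m)}$ and whose counter system has $Mw=O(m^3\log^2m)$. The arbitrary choices above can be made so that the system has either of the following:*

*(a) a drawing with $r=0$ and $X=O(m^4\log m)$;*

*(b) a drawing with $r=4m^2$ and $X=O(m^4)$.*

*Proof.* See Appendix F.

On one floor, corridors cannot cross each other, so bits must cross corridors one at a time. With bridges, two corridors cross at constant cost. This accounts for the factor $\log m$ between (a) and (b).

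**Theorem 2 (Optimality).** *For every sufficiently large $K$ and every $s\ge0$, there is a building with $K$ regions, maximum degree four, at most two floors and at most $s$ staircases that has the following property. Every dynamic or linear program that is exact on all its distance tables has size $2^{\Omega(\Phi(K,s))}$. For $s=0$, the building has one floor.*

*Proof.* By Propositions 3–6, each drawing gives a building in which every such solver has size $2^{\Omega(m^2\log m)}$. For a constant $C$, drawing (a) needs at most $Cm^4\log m$ regions and no staircases. Drawing (b) needs at most $Cm^4$ regions and $8m^2$ staircases.

If $s\le\sqrt{K/\log K}$, use (a) with the largest $m$ such that $Cm^4\log m\le K$. Then $m^2\log m=\Theta(\sqrt{K\log K})=\Theta(\Phi)$.

Otherwise, use (b) with the largest $m$ such that $Cm^4\le K$ and $8m^2\le s$. Then $m^2=\Theta(\min\{s,\sqrt K\})$ and $\log m=\Theta(\log K)$, so again $m^2\log m=\Theta(\Phi)$. ∎

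Algorithm 1 is therefore worst-case optimal in both models, up to the constant in the exponent. Up to $\sqrt{K/\log K}$ staircases leave the order of the exponent unchanged. Beyond that it grows as $s\log K$, until it saturates at $s=\sqrt K$.

### E. Other Solvers

A *trellis* is a layered directed graph with $K$ layers of nodes labeled by regions, whose paths from the first layer to the last spell exactly the routes.

**Proposition 7 (Trellises and General Algorithms).**

*(a) There are one-floor buildings for which every trellis has $2^{\Omega(K)}$ nodes.*

*(b) Minimizing $\sum_{i,j}W_{ij}y_iy_j$ over $y\in\{0,1\}^n$, for an arbitrary integer matrix $W$, reduces in polynomial time to (1) with an integer table on one floor with $K=O(n^2/\log n)$.*

*Proof.* See Appendix G.

Part (a) shows that no enlargement of the Viterbi state space can compete with Algorithm 1. Theorem 2 does not cover algorithms outside its two models. However, by part (b), any $2^{o(\sqrt{K\log K})}$-time algorithm for general tables on one floor would solve dense binary quadratic optimization in $2^{o(n)}$ time, up to factors polynomial in the input length.

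## V. Conclusion

Exact region matching by dynamic or linear programming has worst-case size $2^{\Theta(\sqrt{K\log K}+\min\{s,\sqrt K\}\log K)}$. The upper bound holds for all cost tables, and the lower bound holds already for distance tables. These are asymptotic worst-case results. The constants in Algorithm 1 are large, and the hard instances use artificial floor plans with centroids concentrated near one point. Ordinary buildings with accurate centroids may be much easier.

## Appendix A: Proof of Proposition 1

Start a random walk at a fixed region. At each region, stop with probability $1/2$, and otherwise move to a uniformly chosen neighbor. The walk traces a given leg from that region, and then stops, with probability at least
$$\prod_{v\text{ in the leg}}\frac1{2\deg v}\ge2^{-3L}.$$
These events are disjoint. So there are at most $K2^{3L}\le8K^4$ legs in total. Since prefixes of legs are legs, depth-first search lists them in polynomial time.

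The doors form a planar graph, so there are at most $3K$ of them. There are at most $K$ staircases. Hence $\sum_v\omega(v)\le\sum_v\deg v\le8K$. Moreover, $\omega(v)\le2L$ for every $v$.

Traverse the route, and close the current piece as soon as its weight reaches $L$. Every piece has weight less than $3L$, and every piece but the last has weight at least $L$. ∎

## Appendix B: Proof of Proposition 2

We use the Lipton–Tarjan theorem [7]. The vertices of an $n$-vertex planar graph with nonnegative vertex weights can be partitioned into a separator of at most $\sqrt{8n}$ vertices and two sides. No edge joins the sides, and each side has at most $2/3$ of the total weight.

*Case 1: the first term in (3) is the minimum.* Cut the route into $p\le8K/L+1$ legs, and let $G'$ be obtained from $G$ by contracting each of them. Let $B_0$ be the set of legs that contain an end of a staircase, so $|B_0|\le2s$. The graph $G'-B_0$ is a minor of the graph of doors, and is therefore planar.

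Starting from the set of all $p$ legs, split each set $Y$ with $|Y|\ge2$ as follows. Apply the separator theorem to $G'[Y\setminus B_0]$ with unit weights. Then distribute the separator and $Y\cap B_0$ between the two sides, so that each receives at most $\lfloor2|Y|/3\rfloor$ legs in total. This is possible because $2\lfloor2|Y|/3\rfloor\ge|Y|$. Both parts are nonempty, so the process gives a binary tree whose leaves are the legs.

For a set $Y$ in this tree, let $B$ be the union of $B_0$ and the separators used at the proper ancestors of $Y$. Then
$$|B|\le2s+\sqrt{8p}\sum_{i\ge0}(2/3)^{i/2}\le2s+16\sqrt p\le b .$$
Every edge of $G'$ leaving $Y$ was cut at some proper ancestor, so it has an end in $B$.

*Case 2: the second term is the minimum.* Take single regions as legs, and let $B_0=\emptyset$. To split $Y$, apply the separator theorem to the subgraph of $H$ induced by the sites that $Y$ occupies, weighting each site by its number of regions in $Y$. The separator sites carry at most $f\sqrt{8|Y|}$ regions of $Y$. Edges of $G$ join equal or adjacent sites, so these regions separate the two sides. The argument of Case 1 now gives $|B|\le16f\sqrt K\le b$, with the same covering property.

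*Admissibility.* Deleting the legs in $B$ cuts the route into at most $b+1$ subpaths, which cover all remaining regions. So at most $b+1$ components of $G$ remain.

Let $U$ be the set of regions in the legs of $Y$. No remaining edge leaves $U$. Hence $U$ is a union of remaining components and legs in $B$, and is admissible. Each of the subpaths lies entirely inside or entirely outside $U$. Thus the steps at which $U$ is visited form at most $2b+1$ intervals. Reading the tree from the leaves to the root gives the merging order. ∎

## Appendix C: Proof of Proposition 3

*Dynamic programs.* We use the classical passage from dynamic to linear programs (cf. [21]). Introduce a variable $y_g$ for each operation $g$. For a sum of two values, require $y_g$ to be at most their sum. For a minimum, require $y_g$ to be at most each of them. Inputs are replaced by the corresponding table entries or constants.

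By monotonicity, the maximum of the output variable equals the output of the program. There are at most two inequalities per operation, and their right-hand sides are affine in $c$. The dual linear program has the form (2), with one variable per inequality. So it suffices to treat linear programs.

*Linear programs.* Fix $\mathbf a=(\mathbf a_1,\dots,\mathbf a_K)\in\mathbb R^{2K}$. For small $|\varepsilon|$, let $c_\varepsilon$ be the distance table of the centroids $\hat{\mathbf o}_k=\mathbf o_*-\varepsilon\mathbf a_k$. Then
$$c_\varepsilon(k,v)=\|\mathbf o_v-\mathbf o_*\|_2+\varepsilon\langle\mathbf a_k,\boldsymbol\psi_v\rangle+O(\varepsilon^2).$$
All routes have the same cost under $c_0$. Therefore, as $\varepsilon\downarrow0$,
$$J(c_\varepsilon)=J(c_0)+\varepsilon\min_{\mathbf x\in\mathcal B}\langle\mathbf a,\mathbf x\rangle+O(\varepsilon^2).\tag{4}$$

The derivative of the objective of (2) at $\varepsilon=0$ has the form $\langle\mathbf a,\Psi\boldsymbol\lambda\rangle$, for a linear map $\Psi$ that does not depend on $\mathbf a$. Let $F$ be the optimal face of (2) for $c_0$.

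The feasible set contains no line, so each finite optimum is attained at one of finitely many vertices. For small $\varepsilon$, only vertices of $F$ can be optimal. Comparing with (4) gives
$$\min_{\boldsymbol\lambda\text{ a vertex of }F}\langle\mathbf a,\Psi\boldsymbol\lambda\rangle=\min_{\mathbf x\in\mathcal B}\langle\mathbf a,\mathbf x\rangle\qquad\text{for all }\mathbf a .$$
Hence $\Psi$ maps the convex hull of the vertices of $F$ onto $\mathcal B$.

A recession direction $\boldsymbol\delta$ of $F$ has cost zero under $c_0$. It has nonnegative cost under $c_\varepsilon$ for small $\varepsilon$ of either sign, because the optimum is finite. So $\langle\mathbf a,\Psi\boldsymbol\delta\rangle=0$ for all $\mathbf a$, and $\Psi\boldsymbol\delta=0$.

Thus $\Psi(F)=\mathcal B$, and $F$ is described by $R$ inequalities together with equations. For squared distances, this proof and the next apply with $\boldsymbol\psi_v=2(\mathbf o_v-\mathbf o_*)$. ∎

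## Appendix D: Proof of Proposition 4

### 1. The region graph

Call a crossing of a chord and the spine a *gate*. Call slots and gates *stations*. Replace each station by two regions $u,u'$, placed on the spine just before and just after it. At a slot, join $u$ and $u'$ by a door. At a gate, leave them nonadjacent.

Replace each remaining part of the spine, including its two ends, by a *corridor*, that is, a path with at least one region of its own. The gates cut each chord into pieces. Replace each piece by one region, a *closet*, with doors to the four regions of the two stations at its ends. These doors can be drawn along the two sides of the piece (Fig. 1).

```
   ----u-------u'----     slot
        \     /
         closet
        /     \
   ----u       u'----     gate
        \     /
         closet
        /     \
   ----u-------u'----     slot
```
*Fig. 1. A chord that crosses the spine once.*

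At each bridge, the corridor climbs a staircase, continues on the upper floor, and descends a second staircase. Each self-crossing becomes a site with one corridor region on each floor. All other regions are on the ground floor. Subdividing corridors where necessary makes the layout a simple planar graph. So far there are $O(M+X+r)$ regions, and the maximum degree is four.

### 2. The routes

The two ends of the spine have degree one, so they are the ends of every route. All other corridor regions have degree two, so every route uses all corridor edges. Each station region then needs exactly one more edge.

Consider a chord with stations $0,\dots,g$, where $0$ and $g$ are its slots. Let closet $j$ lie between stations $j-1$ and $j$.

- If the door of station $0$ is used, closet $1$ must use both of its edges to station $1$. Inductively, closet $j$ uses both of its edges to station $j$.
- Otherwise, both regions of station $0$ use closet $1$. Since gates have no door, inductively both regions of station $j-1$ use closet $j$. Station $g$ then uses its own door.

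In either case, each gate is passed through exactly one closet, and exactly one of the two slots is passed through a closet. Conversely, any choice of cases for the chords gives a route that follows the spine.

Call a route *forward* if it follows the order of the slots. Put $z_i=1$ if slot $i$ is passed through a closet. Then forward routes correspond bijectively to configurations. A corridor region between slots $i$ and $i+1$ is visited at a step equal to a constant plus $S_i$. The same holds after the last slot.

### 3. The geometry

Lengthen an end corridor if more regions are wanted. Redraw the layout with straight edges, using Fáry's theorem [22]. Choose $\mathbf o_*$ in the interior of the convex hull of the sites, on no line through two sites. The two ends of the spine then have different bearings.

For each slot $i$, take the first door of the corridor that follows it. Replace this door by a nearby Z-shaped path whose short middle segment lies on a ray from $\mathbf o_*$. Put $2w+3$ new regions on that segment, and move the central one, the *marker*, slightly off the ray. This preserves planarity and adds $O(Mw)$ regions.

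Choose $\boldsymbol\nu_i$ orthogonal to the ray, with inner product $1$ with the bearing of the marker. Its inner product with the bearings of the other $2w+2$ regions is $0$. A forward route visits the marker at step $\tau_i+S_i$, for a constant $\tau_i$.

### 4. The faces

Write a point of $\mathcal B$ as $(\mathbf x_1,\dots,\mathbf x_K)$. On routes, $\mathbf x_1$ takes two distinct values, one for each direction. So the forward routes span a face $\mathcal B_0$. Put $S_0=0$ and $A_0=\{0\}$.

Suppose that the forward routes with $S_j\in A_j$ for all $j<i$ span a face $\mathcal B_{i-1}$. For these routes, $S_i$ lies in the integer window
$$W_i=[\min A_{i-1},\ \min A_{i-1}+w+1].$$
For $a\in W_i$, we have $|a-S_i|\le w+1$. So at step $\tau_i+a$ the route is in one of the $2w+3$ regions just added. Consequently,
$$\langle\boldsymbol\nu_i,\mathbf x_{\tau_i+a}\rangle=\mathbb I\{S_i=a\},\qquad a\in W_i.\tag{5}$$

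These linear functions are nonnegative on $\mathcal B_{i-1}$. Setting those with $a\notin A_i$ to zero defines the next face $\mathcal B_i$.

The last face $\mathcal B_{2M}$ is spanned by the routes of the feasible configurations. The functions (5), together with the zero function for $a\in A_i\setminus W_i$, map it onto $\mathcal C$. ∎

## Appendix E: Proof of Proposition 5

Identify a view of $v$ with the integer $a<2^{\deg v}$ whose binary digits $a_1,a_2,\dots$ are the bits in port order. Let $\mathcal R_v$ be the set of permitted views.

Call a port *balanced* if its two values of $z$ sum to one. For each edge $e$, designate one of its ports as primary, and let $\xi_e$ be the value of $z$ at the first slot of that port. When both ports are balanced, the first slot of the other port has value $\xi_e$ or $1-\xi_e$, depending only on the chosen pairing.

Accordingly, for port $j$ of $v$, define $\zeta_j(a)$ as $a_j$ or $1-a_j$. The choice is made so that $\zeta_j(a)$ is the value of the first slot when the edge carries the bit $a_j$.

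Let $\sigma_v=\sum_{u\text{ before }v}(q+\deg u)$. In the section of $v$, allow the following values of $S_i-\sigma_v$:

| Slot | Allowed values |
|---|---|
| last entrance slot | $2a$, for $a\in\mathcal R_v$ |
| first slot of port $j$ | $2a+j-1+\zeta_j(a)$, for $a\in\mathcal R_v$ |
| second slot of port $j$ | $2a+j$, for $a\in\mathcal R_v$ |
| any other slot | $0,1,\dots,q+\deg v$ |

Consider a feasible configuration, and suppose that the counter is $\sigma_v$ when the section begins. After the entrance it is $\sigma_v+2a$ for some $a\in\mathcal R_v$.

Suppose that it is $\sigma_v+2a+j-1$ before port $j$, and let $z,z'$ be the values at that port. The first condition says $2a+z=2a'+\zeta_j(a')$ for some $a'$. This forces $a'=a$ and $z=\zeta_j(a)$. The second condition makes $z+z'$ odd, so the port is balanced and the counter becomes $\sigma_v+2a+j$.

The entrance and exit together contribute $q$, so the next section begins at the required value. By induction, every port is balanced, and $a$ is the view of $v$ under the assignment $\xi$.

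Conversely, take any assignment with permitted views. It determines $z$ on the ports. Set $z=1$ on exactly $2a\le q$ entrance slots of each node with view $a$, and complete the exit by the chord condition. This configuration is feasible.

The coordinates of $\mathcal C$ at the last entrance slots are therefore exactly the view indicators. Finally, we may take $w=q+d\le2^{d+2}$, and $M\le|\Lambda|(q+d)$. ∎

## Appendix F: Proof of Proposition 6

A connected graph $\Gamma$ is *$\kappa$-routable* if it has $2\kappa+1$ terminals such that any disjoint pairs of terminals can be joined by edge-disjoint paths. Label its nodes with bits of odd sum. Define
$$g(x,y)=x_1+y_1+x_2y_2+x_3y_3\bmod2,\qquad x,y\in\{0,1\}^3 .$$
For $x,y\in(\{0,1\}^3)^{E(\Gamma)}$, let $\operatorname{viol}(x,y)$ be the number of nodes $v$ at which $\sum_{e\ni v}g(x_e,y_e)\bmod2$ differs from the label. By parity, $\operatorname{viol}(x,y)\ge1$.

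**Lemma 1 ([14, Theorem 3, with Sections 2.1 and 5]).** *If $\Gamma$ is $\kappa$-routable, then the matrix $(\operatorname{viol}(x,y)-1)_{x,y}$ has nonnegative rank $2^{\Omega(\kappa)}$.*

We also use Yannakakis's bound [13], in the form of [14, Fact 2]. Any matrix of slacks of valid inequalities at the vertices of a polytope $P$ has nonnegative rank at most $\operatorname{xc}(P)+1$.

### 1. The routable graph

Let $\ell=\lfloor(\log m)/12\rfloor\ge2$, and let $P$ be a power of two with $3m\ell\le P<6m\ell$. The Beneš network [19] with $P$ inputs has $O(P\log P)$ nodes of degree at most four. It realizes every bijection from inputs to outputs by edge-disjoint paths.

Join its outputs in pairs by additional edges. Call the result a *switch*, and call its inputs *pins*. Any disjoint pairs of pins can be connected by edge-disjoint paths: send the two pins of each pair to two joined outputs.

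Take switches $I_1,\dots,I_m$ and $J_1,\dots,J_{2m}$. Join each $I_i$ to each $J_j$ by $\ell$ *trunk* edges, using every pin at most once. Designate $m\ell$ further pins of each $I_i$ as terminals. This defines $\Gamma$, with $m^2\ell$ terminals.

Given disjoint pairs of terminals, a pair within one switch is routed inside it. Color each other pair with one of the $2m\ell$ colors $(j,h)$, where $j\le2m$ and $h\le\ell$, so that pairs meeting a common switch get different colors. Greedy coloring succeeds, because a pair conflicts with at most $2(m\ell-1)$ others.

Send a pair of color $(j,h)$ through $J_j$, using the $h$th trunk at both ends. No trunk is used twice, and within each switch the demands are disjoint pairs of pins. Hence $\Gamma$ is $\lfloor(m^2\ell-1)/2\rfloor$-routable.

### 2. The register network

Replace every edge of $\Gamma$ by three parallel edges. For each $(i,j)$, subdivide all $3\ell$ edges between $I_i$ and $J_j$ by one common new node $B_{ij}$, called a *bundle*. A bundle permits exactly the views in which the two halves of each subdivided edge agree. The other nodes permit all views. Call this network $\Lambda$.

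Its permitted assignments correspond to the vectors $x\in(\{0,1\}^3)^{E(\Gamma)}$. For fixed $y$, the number $\operatorname{viol}(x,y)$ is a linear function of the view indicators. So $\operatorname{viol}\ge1$ is a valid inequality for the view polytope. By Lemma 1 and Yannakakis's bound, that polytope has extension complexity $2^{\Omega(m^2\ell)}=2^{\Omega(m^2\log m)}$.

The maximum degree is $d=6\ell$, so $4^d\le m$. Also $|\Lambda|=O(m^2\log^2m)$. Proposition 5 gives $Mw=O(m^3\log^2m)$.

### 3. The part common to both drawings

Draw each section as a thin horizontal *hairpin*. It leaves the left margin along an upper arm, turns, and returns along a lower arm. Stack the hairpins in rows, and link consecutive ones at the margin. Place the entrance and exit opposite each other next to the margin, so that their chords cross nothing.

Form $3m$ groups of consecutive rows. The group of $I_i$ contains its nodes and the bundles $B_{i1},\dots,B_{i,2m}$. The group of $J_j$ contains its nodes. Put all $I$-groups above all $J$-groups.

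To the right of the entrances, all hairpins traverse an *inner zone*. Give each edge inside a group two adjacent private columns in this zone. Place its ports in these columns, and draw its two chords vertically.

Each group has $O(m\log^2m)$ rows and internal edges, and its chords meet only its own rows. So this part has $O(m^3\log^4m)$ crossings. Hairpins end at the right side of the inner zone unless extended below.

It remains to draw the $6m^2\ell$ *long edges*, which join bundles to pins of the $J$-switches.

### 4. Drawing (a)

Extend all bundle hairpins through an *outer zone* further to the right. Give each long edge two adjacent private columns there, ordered so that edges to higher pins lie further left. Extend the hairpin of each such pin just past its own columns, and draw the chords vertically.

A chord passes to the right of the tips of all higher pins. It therefore crosses only bundle hairpins, at most $4m^2$ times. The spine does not cross itself, and $X=O(m^4\ell)$.

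### 5. Drawing (b)

Reserve in the group of $J_j$ one empty row for each bundle $B_{ij}$. Extend the hairpin of $B_{ij}$, keeping its arms parallel, in three moves:

1. right, to a private column in the outer zone;
2. down, to its reserved row;
3. left along that row, through the inner zone.

Its long edges can now be drawn like internal edges of the group of $J_j$. The number of crossings involving chords remains $O(m^3\log^4m)$.

Declare the two vertical arms of each bundle to be bridges, so $r=4m^2$. They meet no chord. Every self-crossing lies between a vertical part of one bundle and a horizontal part of another. There are $2m^2$ bundles, so $X=O(m^4)$. ∎

## Appendix G: Proof of Proposition 7

Both parts use only Steps 1 and 2 of Appendix D.

*(a)* Take one hairpin with an entrance and an exit of $n$ slots each, where $n$ is even, and no ports. The building has $K=O(n)$ regions.

The $\binom n{n/2}$ forward routes that visit exactly $n/2$ closets at the entrance all reach the tip at the same step. Suppose that trellis paths for two of them shared a node at that step. Splicing these paths would give a trellis path that visits some closet twice. So that layer has at least $\binom n{n/2}=2^{\Omega(K)}$ nodes.

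*(b)* Let $n\ge2$, $\ell=\lfloor\log n\rfloor$, $q=2^\ell$ and $h=\lceil n/\ell\rceil$. The spine consists of a top row with $n$ slots, then $h$ stacked hairpins, then a bottom row with $n$ slots. Each hairpin has an entrance and an exit of $q-1$ slots, joined by nested chords.

Join the top row to the bottom row by $n$ vertical chords, each crossing both arms of every hairpin. Lengthen each tip by $n+q$ corridor regions. The building has one floor and $O(nh)=O(n^2/\log n)$ regions. A prohibitive cost at step $1$ excludes the backward routes.

Let $y_i$ be the value of $z$ at the top slot of the $i$th vertical chord. Between the entrance and exit of hairpin $j$, the counter equals
$$S^{(j)}=\sum_iy_i+(j-1)(q-1)+a_j ,$$
where $a_j\in\{0,\dots,q-1\}$ can be chosen freely. Let $x^{(j)}$ be the $\ell$ binary digits of $S^{(j)}\bmod q$. Let $x$ consist of the first $n$ bits of $(x^{(1)},\dots,x^{(h)})$. Every pair $(x,y)\in\{0,1\}^{2n}$ occurs.

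Consider the closet of chord $i$ between the arms of hairpin $j$. It is entered from the upper arm if $y_i=1$, and from the lower arm otherwise. Its visiting step is $S^{(j)}$ plus one of two constants. These constants differ by more than $n+q$, whereas $S^{(j)}$ varies by less than $n+q$. So the step determines both $y_i$ and $x^{(j)}$, and the table can charge any function of them at this closet.

Summing over these closets realizes the objective
$$\sum_{i,k}W_{ik}y_ix_k+\Big(1+\sum_{i,k}|W_{ik}|\Big)\sum_i(x_i-y_i)^2 .$$
It is positive when $x\ne y$ and zero at $x=y=0$. Hence its minimizers have $x=y$ and minimize the given quadratic form. ∎
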